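\documentclass[12pt,a4paper]{article}
\usepackage[vmargin=70pt,hmargin=55pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Leb}{\operatorname{Leb}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Equations with censored stable jumps:\\
A curvature obstruction to strong solutions\\ and the exact rate of splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

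\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether an equation with censored jumps, in which the points of a Poisson measure are accepted according to a state dependent intensity, has a strong solution. The coefficients are smooth in the state variable, the small jumps are driven by a symmetric non-degenerate $\alpha$-stable L\'evy measure, and the intensity tends to a function $g(x)$ at a linear rate as the jump size vanishes. Pathwise uniqueness holds for $\alpha\le1$. For $\alpha\in(1,2)$, we prove that there is no strong solution starting from a point where $g$ is positive and satisfies a curvature condition, which is generic for non-degenerate jumps in dimension $d\ge2$. Two solutions from such a point which are conditionally independent given the Poisson measure reach a distance $t^{1/(\alpha-1)+o(1)}$ by time $t\to0$.

We then consider additive jumps with $\alpha\in(1,2)$, an intensity $g(x)$ lying between two positive constants and a Lipschitz drift $b$. If $b$ is constant or $g$ is nowhere locally constant, a strong solution exists if and only if $g$ and $e\cdot b$ are functions of $e\cdot x$ for some direction $e$. When this fails, the Euler scheme does not converge uniformly in probability, although the limit points of its empirical measures with decreasing steps remain invariant distributions.
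\end{abstract}

\section{Introduction}

In this paper, we examine a hypothesis under which Pag\`es and Rey \cite{PR} compute the invariant distributions of censored jump processes, namely that the equation defining the process has a unique strong solution. With its small jumps compensated, this equation reads
\begin{align}
X_t=x_0+\int_0^t b(X_s)\,ds
&+\int_0^t\!\int_{\{|z|\le1\}\times\R_+}c(z,X_{s-})\one_{v\le\zeta(z,X_{s-})}\,\widetilde N(ds,dz,dv)\nonumber\\
&+\int_0^t\!\int_{\{|z|>1\}\times\R_+}c(z,X_{s-})\one_{v\le\zeta(z,X_{s-})}\,N(ds,dz,dv).\label{eq:sde}
\end{align}
Here $N$ is a Poisson measure with intensity $ds\,\pi(dz)\,dv$ and $\widetilde N$ is its compensated version. Each point $(s,z,v)$ of $N$ proposes a jump, and the mark $v$ decides whether it is accepted. We show that the hypothesis is false for typical smooth coefficients in dimension $d\ge2$ when the small jumps are symmetric $\alpha$-stable with $\alpha\in(1,2)$.

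Equation \eqref{eq:sde} is a standard way of writing a jump process with state dependent intensity. It is used to study densities in \cite{Fou02} and semigroups in \cite{BGR}, and it underlies simulation by thinning and the multilevel couplings built on it \cite{LTT}. Because of the indicator function, the usual $\mathrm L^2$ fixed point argument does not apply. Graham \cite{Gra} replaced it by an $\mathrm L^1$ argument, which gives a unique strong solution for Lipschitz coefficients and jumps of finite variation (see also \cite[Theorem 5]{BGR}). For jumps of infinite variation, pathwise uniqueness is known in dimension one under monotonicity assumptions \cite{FL,LM}. In higher dimension, Xie \cite{Xie} treats a critical case of order one. Xie and Xu \cite{XX} treat orders in $(1,2)$ under an integrability condition on $|z|\,|\zeta(z,x)-\zeta(z,y)|$, which makes the state dependence of the intensity a finite variation effect.

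The question arises naturally for invariant distributions. The recursive algorithm of Lamberton and Pag\`es \cite{LP} was extended by Panloup \cite{Pan} to L\'evy driven equations, including those with infinite variation, and then to censored jumps in \cite{PR}. The equation of \cite{PR} is written without compensation, but its scheme and its moment conditions are designed for compensated jumps as well. Strong existence and uniqueness are assumed there and not discussed. The counterexamples that we know of in related settings are of another kind. Those of \cite{BBC} have coefficients which are only H\"older continuous. Those of \cite{KK} concern uniqueness in law, with an intensity that blows up at a point.

Our main result is Theorem \ref{th:main}. Let $\alpha\in(1,2)$ and let $g(x)=\lim_{z\to0}\zeta(z,x)$. Suppose that $g(x_0)>0$ and that $g$ satisfies a curvature condition at $x_0$. When $c(z,x)=z$, this condition says that $\nabla g(x_0)\ne0$ and that the direction of $\nabla g$ has a non-zero derivative at $x_0$. Then no solution of \eqref{eq:sde} is strong, on any time interval. More precisely, two solutions which are conditionally independent given $N$ satisfy
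\[
\sup_{s\le t}|X_s-X'_s|=t^{\frac1{\alpha-1}+o(1)}\qquad\text{a.s. as }t\to0,
\]
and no functional of $N$ approximates $X$ to a higher order. For $\alpha\le1$, pathwise uniqueness holds, so the threshold is exact. For additive jumps and $\alpha\in(1,2)$, Theorem \ref{th:class} turns this into a necessary and sufficient condition, provided that the drift is constant or $g$ is nowhere locally constant. A strong solution exists only if the intensity is driven by an autonomous one-dimensional projection of the process. For instance, the equation
\[
X_t=x_0+\int_0^t\!\int_{\{|z|\le1\}\times\R_+} z\,\one_{v\le1+\exp(-|X_{s-}|^2)}\,\widetilde N(ds,dz,dv),\qquad \pi(dz)=|z|^{-d-\alpha}dz,
\]
whose solution is unique in law, has a strong solution if and only if $d=1$ or $\alpha\le1$.

The mechanism is as follows. Two solutions at distance $\delta$ disagree about a proportion of order $\delta$ of the proposed jumps. These jumps act on their difference as a stable process run at speed $\delta$, so the distance doubles in a time of order $\delta^{\alpha-1}$. For $\alpha>1$ these times are summable over dyadic scales. However, the speed vanishes when the two solutions lie on the same level set of $g$, and a one-dimensional stable process of index $\alpha>1$ does hit points. If the level sets are parallel hyperplanes preserved by the drift, the pair is trapped there. The main work is to show that curvature releases it, at essentially no cost in time.

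Splitting of trajectories driven by the same noise is known for rough Gaussian vector fields \cite{BGK,LJR}, and our use of conditionally independent copies comes from that theory. Testing strong solvability by resampling a part of the noise is in the spirit of Tsirelson \cite{Tsi}. Regularized powers $|w|^p$ as test functions for stable jumps go back to Komatsu \cite{Kom} (see also \cite{Fou13}), and our two uniqueness proofs are simple adaptations of known arguments. We do not treat non-symmetric small jumps, nor intensities whose limit at $z=0$ depends on the direction of $z$.

We first prove the general result. We then apply it to additive jumps and to their Euler scheme.

\section{Splitting of the solutions - A general approach}

\subsection{Presentation of the framework}

\subsubsection{Notations}

We write $B=\{z\in\R^d:0<|z|\le1\}$. The measure $\pi$ on $\R^d\setminus\{0\}$ is finite outside $B$. The function $c$ is Borel with values in $\R^d$, and $\zeta$ is Borel, non-negative and bounded. We fix a horizon $T\in(0,+\infty)$.

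A \emph{solution} is an adapted c\`adl\`ag process $X$ satisfying \eqref{eq:sde} on $[0,T]$, on a filtered probability space for which $N$ is a Poisson measure. It is \emph{strong} if it is adapted to the completed filtration of $N$. We call \emph{large point} a point $(s,z,v)$ of $N$ with $|z|>1$ and $v\le\|\zeta\|_\infty$. There are finitely many of them before time $T$.

The letter $C$ denotes a finite positive constant which may change from line to line. It may depend on the coefficients, on $\pi$, $x_0$, $T$, and on the exponents $\varepsilon$, $\theta$ and $p$ used below, but not on the solutions.

\subsubsection{Construction of the copies}\label{sec:copies}

Let $X$ be a solution and let $Q(N,\cdot)$ be its conditional law given $N$. For $h\in[0,T)$, let $N^h$ be obtained from $N$ by replacing its points in the time interval $[0,h]$ by an independent copy. Given $(N,N^h)$, we draw $X$ and $X^h$ independently, with laws $Q(N,\cdot)$ and $Q(N^h,\cdot)$. We call $X':=X^0$ the \emph{conditionally independent copy} of $X$.

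The restriction of $Q(N,\cdot)$ to paths on $[0,t]$ depends only on the points of $N$ up to time $t$. Hence, as in the Yamada--Watanabe construction, $N$ and $N^h$ are Poisson measures for the filtration generated by $(N,N^h,X,X^h)$. In this filtration $X$ and $X^h$ are solutions. They are independent up to time $h$, and driven by the same measure afterwards.

\subsubsection{Assumptions on the coefficients}

\paragraph{Stable small jumps.} Let $\alpha\in(0,2)$. Let $\mu$ be a finite symmetric measure on the unit sphere whose support spans $\R^d$, and set
$\pi_\alpha(dz)=\int\!\int_0^\infty\delta_{r\omega}(dz)\,r^{-1-\alpha}dr\,\mu(d\omega)$. We assume
\[
\mathcal S(\alpha)\quad\equiv\qquad \pi=\pi_\alpha\ \text{ on }B.
\]
This covers isotropic jumps as well as jumps along the coordinate axes.

\paragraph{Regularity.} We assume that $c(z,\cdot)$ and $\zeta(z,\cdot)$ are $\mathcal C^1$ for $z\in B$, and that $b$ is $\mathcal C^\infty$. We also assume that there are $\mathcal C^\infty$ functions $\sigma:\R^d\to\R^{d\times d}$ and $g:\R^d\to\R_+$ such that, for $z\in B$ and locally uniformly in $x$,
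\[
\mathcal R\quad\equiv\qquad
\left\{\begin{array}{l}
|c(z,x)-\sigma(x)z|+|\nabla_x(c(z,x)-\sigma(x)z)|\le C|z|^2,\\[2pt]
|\zeta(z,x)-g(x)|+|\nabla_x(\zeta(z,x)-g(x))|\le C|z|.
\end{array}\right.
\]
The name $\mathcal R$ refers to all these conditions. Tempered jumps, such as $\zeta(z,x)=g(x)e^{-|z|}$, are allowed. For a smooth function $f$, we define
\begin{gather*}
J_f(z,x)=f(x+c(z,x))-f(x),\qquad k_f=\sigma^*\nabla f,\\
\cA f(x)=b(x)\cdot\nabla f(x)+\int_B\big(J_f(z,x)-\nabla f(x)\cdot c(z,x)\big)\zeta(z,x)\,\pi(dz).
\end{gather*}
By Taylor's formula, $\cA f$ is locally Lipschitz and, locally uniformly in $x$,
\begin{equation}\label{eq:J}
|J_f(z,x)-k_f(x)\cdot z|+|\nabla_x(J_f(z,x)-k_f(x)\cdot z)|\le C|z|^2,\qquad z\in B.
\end{equation}

\paragraph{Curvature.} Our main condition is
\[
\mathcal C_1(x_0)\quad\equiv\qquad
\left\{\begin{array}{l}
g(x_0)>0\text{ and, for some coordinate $\eta$ of $k_g$,}\\
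k_g(x_0)\text{ and }k_\eta(x_0)\text{ are linearly independent.}
\end{array}\right.
\]
When $\sigma=I_d$, the second line means that $\nabla g(x_0)\ne0$ and that $D^2g(x_0)$ is not a multiple of $\nabla g(x_0)^{\otimes2}$. When $d\ge2$ and $\sigma(x_0)$ is invertible, it holds for an open dense set of values of $(\nabla g(x_0),D^2g(x_0))$.

If the level sets of $g$ are parallel hyperplanes, the drift can play the role of the curvature. This is our second condition, in which $e$ is some unit vector:
\[
\mathcal C_2(x_0)\quad\equiv\qquad
\left\{\begin{array}{l}
c(z,x)=z\text{ and }\zeta(z,x)=g(x)=g_0(e\cdot x)\text{ for $z\in B$ and $x$ near $x_0$,}\\
g(x_0)>0,\quad g_0'(e\cdot x_0)\ne0,\\
\text{and, for }\eta=e\cdot b,\ \nabla\eta(x_0)\text{ is not a multiple of }e.
\end{array}\right.
\]
We denote by $\mathcal O$ the open set of points at which $\mathcal C_1$ or $\mathcal C_2$ holds.

\subsection{Main results}

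\begin{theorem}\label{th:main}
Let $\alpha\in(1,2)$ and assume $\mathcal S(\alpha)$ and $\mathcal R$. Let $X$ be any solution starting from $x_0$, and let $X'$ be its conditionally independent copy.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item Suppose that $x_0\in\mathcal O$. For every $\varepsilon>0$, there exist $\beta,C>0$ such that, for $0<t\le T\wedge1$,
\begin{equation}\label{eq:main}
\PP\Big(t^{\frac1{\alpha-1}+\varepsilon}\le\sup_{s\le t}|X_s-X'_s|\le t^{\frac1{\alpha-1}-\varepsilon}\Big)\ge1-Ct^\beta .
\end{equation}
In particular pathwise uniqueness fails, and
\[
\lim_{t\to0}\frac{\log\sup_{s\le t}|X_s-X'_s|}{\log t}=\frac1{\alpha-1}\qquad\PP\text{-a.s.}
\]
\item Suppose that $x_0\in\mathcal O$. For every $\varepsilon>0$, there exist $\beta,C>0$ such that, for every $\sigma(N)$-measurable c\`adl\`ag process $Z$ and $0<t\le T\wedge1$,
\[
\PP\Big(\sup_{s\le t}|X_s-Z_s|\le t^{\frac1{\alpha-1}+\varepsilon}\Big)\le Ct^\beta .
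\]
In particular $\PP(X=Z\text{ on }[0,t])=0$ for every $t\in(0,T]$.
\item Let $x_0$ be arbitrary. If $X$ visits $\mathcal O$ before time $T$ with positive probability, then $X$ is not strong.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent in point \textbf{B} is optimal. Indeed, one can write $X'=\Psi(N,U)$ with $U$ uniform on $[0,1]$ and independent of $(X,N)$. By Fubini's theorem, the limit in point \textbf{A} holds with $X'$ replaced by $Z=\Psi(N,u)$ for almost every $u$.
\end{remark}

\begin{proposition}\label{prop:small}
Let $\alpha\in(0,1]$ and assume $\mathcal S(\alpha)$ and $\mathcal R$. Then pathwise uniqueness holds for \eqref{eq:sde}.
\end{proposition}

\subsection{Proof of the linear approximation}\label{sec:lin}

From here to the end of Section \ref{sec:proofmain}, $\alpha\in(1,2)$, and in all the estimates $x_0\in\mathcal O$. We set $F=(g,\eta)$ under $\mathcal C_1(x_0)$ and $F(x)=(e\cdot x,\eta(x))$ under $\mathcal C_2(x_0)$. Let $G(x)$ be the $2\times d$ matrix with rows $k_{F_1}(x)$ and $k_{F_2}(x)$. We fix a closed ball $\cK$ centered at $x_0$ on which $g>0$ and $G$ has rank two. Under $\mathcal C_2(x_0)$, we also require that the first line of this condition holds on $\cK$, and that $g_0'(e\cdot x)\ne0$ for $x\in\cK$.

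For two solutions $X$ and $Y$ starting from $x_0$, let $\rho$ be the minimum of $T$, of the first time at which one of them leaves $\cK$, and of the time of the first large point of their driving measures. Doob's inequality gives
\begin{equation}\label{eq:rho}
\PP(\rho\le t)\le Ct .
\end{equation}
We stop both processes at $\rho$, and we delete their jump at $\rho$ if it comes from a large point. This changes nothing before $\rho$. The processes now stay in a fixed bounded set, and the last term of \eqref{eq:sde} disappears on $[0,\rho]$.

Let $L$ be the centered L\'evy process with L\'evy measure $\one_B\pi$ and no Gaussian part. Its exponent is $\psi(\xi)=\int_B(1-\cos\xi\cdot z)\,\pi(dz)$.

\begin{lemma}\label{lem:levy}
For $a,r\in(0,1]$, $x\in\cK$ and $y\in\R^2$,
\begin{gather}
\PP\big(\sup_{s\le a}|L_s|\ge r\big)\le Car^{-\alpha},\qquad \E\big[\sup_{s\le a}|L_s|\big]\le Ca^{1/\alpha},\label{eq:L1}\\
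\PP\big(|y+G(x)L_a|\le r\big)\le Cr^2a^{-2/\alpha},\label{eq:L2}\\
\PP\big(\exists s\in[a,1/2]:\ |y+G(x)L_s|\le r\big)\le C\big(ra^{-1/\alpha}\big)^{2-\alpha}.\label{eq:L3}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:L1}, we split the jumps at size $r$ (respectively $a^{1/\alpha}$) and apply Doob's inequality to the smaller ones. Since $\psi(\xi)\ge|\xi|^\alpha/C$ for $|\xi|\ge1$, Fourier inversion bounds the density of $G(x)L_a$ by $Ca^{-2/\alpha}$. This gives \eqref{eq:L2}, for every $r>0$.

Once $y+G(x)L$ has entered the ball of radius $r$, it stays in the ball of radius $2r$ during a time $r^\alpha/C\le1/2$ with probability at least $1/2$, by \eqref{eq:L1}. The probability in \eqref{eq:L3} is therefore at most
$Cr^{-\alpha}\int_a^1r^2s^{-2/\alpha}ds$, which gives the result because $2/\alpha>1$.
\end{proof}

The next lemma isolates the jumps on which two solutions disagree. For a pair $(x,y)$, we write
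\[
u=g(x)-g(y),\qquad u_z=\zeta(z,x)-\zeta(z,y),\qquad m(z)=\zeta(z,x)\wedge\zeta(z,y).
\]
By $\mathcal R$, we have $|u_z-u|\le C|z|\,|x-y|$ on $\cK\times\cK$. Given a stopping time $\tau$, we introduce the clock
\[
\Theta_s=\int_\tau^s|g(X_{s'})-g(Y_{s'})|\,ds',\qquad s\ge\tau.
\]

\begin{lemma}\label{lem:lin}
Let $t,a\in(0,1]$ and $r,\lambda>0$. Let $\tau\le\tau'\le\rho\wedge(\tau+t)$ be stopping times, and let $X$ and $Y$ be driven by the same measure $N$ after $\tau$. Assume that $\Theta_{\tau'}\le a$, and that $|X-Y|\le r$ and $|X-X_\tau|\le\lambda$ on $[\tau,\tau')$. Then there is a version of $L$, independent of $\cF_\tau$, such that for every smooth $f$ and $s\in[\tau,\tau']$,
\[
f(X_s)-f(Y_s)=f(X_\tau)-f(Y_\tau)+k_f(X_\tau)\cdot L_{\Theta_s}+R^f_s,
\]
with
\[
\E\Big[\sup_{s\in[\tau,\tau']}|R^f_s|\,\Big|\,\cF_\tau\Big]\le C_f\big(r\sqrt t+a+\lambda a^{1/\alpha}\big).
\]
\end{lemma}

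\begin{proof}
Inside stochastic integrals, $(x,y)$ stands for $(X_{s-},Y_{s-})$. We set
\[
I(z,v)=\sgn(u)\one_{m(z)<v\le m(z)+|u|},\qquad S_s=\int_\tau^s\!\int_{B\times\R_+}z\,I(z,v)\,d\widetilde N .
\]
After $\tau'$, we continue $S$ and $\Theta$ with $u=1$ and $m=0$. Since $\pi$ is symmetric on $B$, the process $\exp(i\xi\cdot S_s+\psi(\xi)\Theta_s)$ is a local martingale. It is bounded until $\Theta$ reaches any given level. By optional stopping, the time change of $S$ by the inverse of $\Theta$ is a version of $L$ independent of $\cF_\tau$. Moreover $S$ is constant on the intervals where $\Theta$ is, its bracket being proportional to $\Theta$. Hence $S=L_\Theta$.

By It\^o's formula, $f(X)-f(Y)$ has drift $\cA f(X)-\cA f(Y)$, which contributes at most $Crt$ to $R^f$. Its martingale part is the integral against $\widetilde N$ of $k_f(X_\tau)\cdot z\,I$ plus the four terms
\begin{align*}
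H_1&=\big(J_f(z,x)-J_f(z,y)\big)\one_{v\le\zeta(z,y)},&
H_2&=J_f(z,x)\big(\one_{v\le\zeta(z,x)}-\one_{v\le\zeta(z,y)}-I\big),\\
H_3&=\big(J_f(z,x)-k_f(x)\cdot z\big)I,&
H_4&=\big(k_f(x)-k_f(X_\tau)\big)\cdot z\,I.
\end{align*}
We have $|H_1|\le Cr|z|\one_{v\le\|\zeta\|_\infty}$, so Doob's inequality bounds its contribution by $Cr\sqrt t$. The last factor of $H_2$ has $\mathrm L^1(dv)$ norm equal to $|u_z-u|\le Cr|z|$. Thus $H_2$ contributes at most $Crt$, by the $\mathrm L^1$ bound for Poisson integrals. In the same way, \eqref{eq:J} shows that $H_3$ contributes at most $Ca$. For $H_4$, we use the $\mathrm L^2$ bound when $|z|\le a^{1/\alpha}$ and the $\mathrm L^1$ bound otherwise. Each gives $C\lambda a^{1/\alpha}$.
\end{proof}

\subsection{Proof of the escape from the level sets}

The clock $\Theta$ stalls when $g(X)=g(Y)$. To control the time lost in this way, we build a function of the pair whose drift stays bounded below even there.

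Let $\chi$ be a smooth even probability density supported in $[-1/8,1/8]$, and let $\chi_\ell=\ell^{-1}\chi(\cdot/\ell)$. For $p\in[\alpha-1,1)$ and $\ell>0$, we set
\[
\Phi=\Phi_{p,\ell}=|\cdot|^p*\chi_\ell,\qquad
\cI\Phi(w)=\int_\R\big(\Phi(w+j)-\Phi(w)-j\Phi'(w)\big)|j|^{-1-\alpha}dj .
\]
It is immediate that
\begin{equation}\label{eq:Phi}
\begin{gathered}
0\le\Phi(w)\le(|w|+\ell)^p,\qquad|\Phi'(w)|\le C(|w|+\ell)^{p-1},\\
\sgn(w)\Phi'(w)\ge|w|^{p-1}/C\quad\text{for }|w|\ge\ell/4 .
\end{gathered}
\end{equation}
The Fourier transform of $\cI|\cdot|^p$ is a positive multiple of $|\xi|^{\alpha-1-p}$. So $\cI|\cdot|^p$ is a positive multiple of $|\cdot|^{p-\alpha}$ if $p>\alpha-1$, and of $\delta_0$ if $p=\alpha-1$. Consequently
\begin{equation}\label{eq:IPhi}
\cI\Phi(w)\ge(|w|+\ell)^{p-\alpha}/C\quad\text{if }p>\alpha-1,\qquad
\cI\Phi=C\chi_\ell\quad\text{if }p=\alpha-1.
\end{equation}

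Let $f$ be smooth and let $X$ and $Y$ be driven by the same measure. Before $\rho$, the drift of $\Phi(f(X)-f(Y))$ is $\cL(X,Y)$, where
\begin{align}
\cL(x,y)={}&\Phi'(w)\big(\cA f(x)-\cA f(y)\big)+\int_Bm(z)\,H\big(J_f(z,x)-J_f(z,y)\big)\pi(dz)\nonumber\\
&+\int_B\Big((u_z)_+H\big(J_f(z,x)\big)+(u_z)_-H\big(-J_f(z,y)\big)\Big)\pi(dz),\label{eq:gen}
\end{align}
with $w=f(x)-f(y)$ and $H(j)=\Phi(w+j)-\Phi(w)-j\Phi'(w)$. The first integral comes from the jumps accepted by both solutions. The second one comes from the jumps accepted by only one of them.

We now fix $\theta>0$, small enough in terms of $\alpha$. For $\delta>0$, small enough in terms of $\theta$ and of the data, we set
\[
\delta_+=2\delta^{1-\theta},\qquad\delta_-=\delta^{1+3\theta},\qquad p=\alpha-1+\theta,\qquad K=6+\frac1{2-\alpha}.
\]

\begin{lemma}\label{lem:drift}
There exist $\ell\in(0,\delta]$ and a smooth function $f$, locally Lipschitz uniformly in $\delta$, such that $\cL(x,y)\ge\delta^{K\theta}$ whenever
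\[
x,y\in\cK,\qquad|x-y|\le\delta_+,\qquad|F(x)-F(y)|\ge\delta_- .
\]
\end{lemma}

\begin{proof}
The function $H$ vanishes at $0$ and is $2\|\Phi'\|_\infty$-Lipschitz, with $\|\Phi'\|_\infty\le C\ell^{p-1}$. In the integrals of \eqref{eq:gen}, we replace $J_f$ by $k_f\cdot z$, $m(z)$ by $m_0=g(x)\wedge g(y)$, and $u_z$ by $u$. By \eqref{eq:J} and $\mathcal R$, this changes the integrands by at most $C\ell^{p-1}|x-y||z|^2$. We then replace $\one_B\pi$ by $\pi_\alpha$. As $\alpha>1$, this costs at most $C\ell^{p-1}(|k_f(x)-k_f(y)|+|u|)$. Finally, by symmetry of $\mu$,
\[
\int H(k\cdot z)\,\pi_\alpha(dz)=\kappa(k)\,\cI\Phi(w),\qquad\kappa(k):=\frac12\int|k\cdot\omega|^\alpha\mu(d\omega)\ge|k|^\alpha/C .
\]
We obtain
\begin{align}
\cL(x,y)={}&\Phi'(w)\big(\cA f(x)-\cA f(y)\big)+O\big(\ell^{p-1}|x-y|\big)\nonumber\\
&+\Big(m_0\,\kappa\big(k_f(x)-k_f(y)\big)+u_+\kappa\big(k_f(x)\big)+u_-\kappa\big(k_f(y)\big)\Big)\cI\Phi(w).\label{eq:gen2}
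\end{align}
Below we write $\Lambda=\eta(x)-\eta(y)$.

\paragraph{Case $\mathcal C_1(x_0)$.} We take $f=g$, so that $w=u$, and $\ell=\delta_-^\alpha$. We have $|k_g(x)-k_g(y)|\ge|\Lambda|$, while $|k_g|$ and $g$ are bounded below on $\cK$. Since $|u|+|\Lambda|\ge\delta_-$, the factor of $\cI\Phi(w)$ in \eqref{eq:gen2} is at least
\[
(|\Lambda|^\alpha+|u|)/C\ge(|u|+\ell)/C .
\]
By \eqref{eq:IPhi}, the second line of \eqref{eq:gen2} is therefore at least $(|u|+\ell)^\theta/C\ge\ell^\theta/C$. The first line is bounded in absolute value by
\[
C\delta_+\ell^{p-1}=C\ell^\theta\,\delta_+\ell^{\alpha-2}\le C\ell^\theta\,\delta^{(\alpha-1)^2-4\theta},
\]
which is negligible. Hence $\cL\ge\ell^\theta/C\ge\delta^{K\theta}$.

\paragraph{Case $\mathcal C_2(x_0)$.} We define $\ell$ by $\delta_+\ell^{\alpha-2}=\delta^\theta$, and we set
\[
\epsilon=\ell/\delta_-,\qquad f(x)=e\cdot x+\epsilon\eta(x),\qquad U=e\cdot(x-y).
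\]
Then $w=U+\epsilon\Lambda$ and $|U|/C\le|u|\le C|U|$. We have $\ell\ge\delta^{1/(2-\alpha)}$ and, since $1/(2-\alpha)>1$, also $\epsilon\le\delta^{5\theta}$ for small $\theta$.

Here $u_z=u$ and $m(z)=m_0$. Moreover $J_f(z,x)-J_f(z,y)=\epsilon(J_\eta(z,x)-J_\eta(z,y))$. So the error term in \eqref{eq:gen2} improves to $O(\ell^{p-1}(|U|+\epsilon|x-y|))$. We also have $\cA f(x)-\cA f(y)=\Lambda+O(\epsilon|x-y|)$ and $|k_f|\ge1/2$ on $\cK$. Therefore
\begin{equation}\label{eq:gen3}
\cL\ge\Phi'(w)\Lambda+M/C-C\ell^{p-1}(|U|+\epsilon\delta_+),\qquad M:=|U|(|w|+\ell)^{\theta-1}.
\end{equation}
Recall that $|U|+|\Lambda|\ge\delta_-$ and that $|U|+|\Lambda|\le C\delta_+$.

Suppose first that $|U|\le\epsilon|\Lambda|/2$. Then $|\Lambda|\ge\delta_-/2$, the number $w$ has the sign of $\Lambda$, and $\ell/4\le|w|\le2\epsilon|\Lambda|$. By \eqref{eq:Phi},
\[
\Phi'(w)\Lambda\ge\epsilon^{p-1}|\Lambda|^p/C\ge\delta_-\ell^{p-1}/C .
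\]
The last term of \eqref{eq:gen3} is $O(\epsilon\delta_+\ell^{p-1})$, which is negligible in comparison. So $\cL\ge\delta_-\ell^{p-1}/C\ge\delta^{5\theta}\ell^\theta/C$.

Suppose now that $|U|>\epsilon|\Lambda|/2$. Then $|U|\ge\ell/3$ and $|w|+\ell\le C|U|$. It follows that $M\ge\ell^\theta/C$ and $M\ge|U|\delta_+^{\theta-1}/C$. The other terms of \eqref{eq:gen3} satisfy
\begin{align*}
|\Phi'(w)\Lambda|&\le C\delta_+(|w|+\ell)^{p-1}\le C\delta_+|U|^{\alpha-2}M\le C\delta^\theta M,\\
\ell^{p-1}|U|&=\delta^\theta\ell^\theta|U|/\delta_+\le C\delta^\theta M,\\
\ell^{p-1}\epsilon\delta_+&=\epsilon\delta^\theta\ell^\theta\le C\delta^\theta M .
\end{align*}
So $\cL\ge\ell^\theta/C$. In both situations $\cL\ge\delta^{K\theta}$ for small $\delta$.
\end{proof}

\subsection{Proof of the doubling estimate}

We say that a pair $(x,y)$ is \emph{$\delta$-separated} if
\[
|x-y|\le\delta^{1-\theta}\qquad\text{and}\qquad|F(x)-F(y)|\ge\delta^{1+\theta}.
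\]
We also set $t_\delta=\delta^{\alpha-1-(K+1)\theta}$.

\begin{proposition}\label{prop:double}
Let $\tau$ be a stopping time after which $X$ and $Y$ are driven by the same measure. On the event where $\tau<\rho$ and $(X_\tau,Y_\tau)$ is $\delta$-separated, there is a stopping time $\tau'\in[\tau,\tau+t_\delta]$ with the following property. Outside an event of $\cF_\tau$-conditional probability at most $C\delta^{(2-\alpha)\theta}$, either $\tau'=\rho$, or $\tau'<\rho$, the pair $(X_{\tau'},Y_{\tau'})$ is $2\delta$-separated, and
\begin{equation}\label{eq:leb}
\Leb\big\{s\in[\tau,\tau']:|X_s-Y_s|\ge\delta^{1+4\theta}\big\}\ge\delta^\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Probabilities and expectations are conditional on $\cF_\tau$. We write $\Delta=X-Y$, $D=F(X)-F(Y)$ and $\lambda=t_\delta^{1/4}$. Let $\tau'$ be the minimum of $\rho$, of $\tau+t_\delta$, and of the first time after $\tau$ at which
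\[
\Theta=\delta^\alpha,\qquad\text{or}\quad|\Delta|>\delta_+,\qquad\text{or}\quad|D|<\delta_-,\qquad\text{or}\quad|X-X_\tau|>\lambda .
\]

\paragraph{Step 1. Linear approximation.} We apply Lemma \ref{lem:lin} to the coordinate functions and to $F$. On $[\tau,\tau']$, we get
\begin{equation}\label{eq:dec}
\Delta=\Delta_\tau+\sigma(X_\tau)L_\Theta+R,\qquad D=D_\tau+G(X_\tau)L_\Theta+R',
\end{equation}
where, for small $\theta$,
\[
\E\big[\sup(|R|+|R'|)\big]\le C\big(\delta_+\sqrt{t_\delta}+\delta^\alpha+\lambda\delta\big)\le\delta^{1+(\alpha-1)/5}.
\]
Thus $\sup(|R|+|R'|)\le\delta^{1+4\theta}$ outside an event of probability $\delta^\theta$. By \eqref{eq:L1}, we also have $\E|\Delta_{\tau'}|\le C\delta_+$. By Doob's inequality, $|X_{\tau'}-X_\tau|<\lambda$ outside an event of probability $Ct_\delta\lambda^{-2}\le C\delta^\theta$.

\paragraph{Step 2. Duration.} Let $f$ and $\ell$ be given by Lemma \ref{lem:drift}, whose conclusion applies on $[\tau,\tau')$. By It\^o's formula, \eqref{eq:Phi} and Jensen's inequality,
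\[
\delta^{K\theta}\,\E[\tau'-\tau]\le\E\big[\Phi\big(f(X_{\tau'})-f(Y_{\tau'})\big)\big]\le C\big(\E|\Delta_{\tau'}|+\ell\big)^p\le C\delta_+^p\le C\delta^{\alpha-1}.
\]
Hence $\tau'<\tau+t_\delta$ outside an event of probability $C\delta^\theta$.

\paragraph{Step 3. Control of the L\'evy process.} Outside an event of probability $C\delta^{(2-\alpha)\theta}$, we have
\begin{gather*}
\sup_{s\le\delta^\alpha}|\sigma(X_\tau)L_s|\le\tfrac14\delta^{1-\theta},\qquad
|D_\tau+G(X_\tau)L_{\delta^\alpha}|\ge8\delta^{1+\theta},\\
\inf_{s\le\delta^\alpha}|D_\tau+G(X_\tau)L_s|\ge2\delta_- .
\end{gather*}
The first two bounds follow from \eqref{eq:L1} and \eqref{eq:L2}. For the third one, let $s_0=\delta^{\alpha(1+2\theta)}$. By \eqref{eq:L1}, the probability that $|G(X_\tau)L|$ reaches $\delta^{1+\theta}/2$ before $s_0$ is at most $C\delta^{\alpha\theta}$. On $[s_0,\delta^\alpha]$ we use \eqref{eq:L3} with $a=s_0$ and $r=2\delta_-$, which gives $C\delta^{(2-\alpha)\theta}$.

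\paragraph{Step 4. Conclusion.} Suppose that none of the exceptional events occurs and that $\tau'<\rho$. By \eqref{eq:dec},
\[
|\Delta_{\tau'}|\le\tfrac43\delta^{1-\theta}\le(2\delta)^{1-\theta}<\delta_+,\qquad|D_{\tau'}|>\delta_- .
\]
The only remaining reason for stopping is $\Theta_{\tau'}=\delta^\alpha$. Then $|D_{\tau'}|\ge7\delta^{1+\theta}\ge(2\delta)^{1+\theta}$, so the pair is $2\delta$-separated.

Finally, on $[\tau,\tau')$ we have $|\Delta|\ge|D|/C\ge\delta^{1+4\theta}$, and the speed of $\Theta$ is at most $C\delta_+\le1$. So $\tau'-\tau\ge\delta^\alpha$, and \eqref{eq:leb} follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proofmain}

It is enough to consider small $t$ and small $\varepsilon$. We use the copies $X^h$ of Section \ref{sec:copies}.

\paragraph{Step 1. Initial separation.} We claim that $(X_h,X^h_h)$ is $h^{1/\alpha}$-separated with probability tending to $1$ as $h\to0$.

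Let $\xi\in\R^d$ and $f(x)=\exp(ih^{-1/\alpha}\xi\cdot(x-x_0))$. The map $y\mapsto e^{iy}-1-iy$ is $2$-Lipschitz, so $\mathcal R$ gives, uniformly on $\cK$,
\begin{align*}
h\,\frac{\cA f(x)}{f(x)}&=-g(x)\,h\,\psi\big(h^{-1/\alpha}\sigma(x)^*\xi\big)+O\big(h^{1-1/\alpha}\big)\\
&=-g(x)\,\psi_\alpha\big(\sigma(x)^*\xi\big)+o(1),
\end{align*}
where $\psi_\alpha(\xi)=\int(1-\cos\xi\cdot z)\,\pi_\alpha(dz)$. Let $q=g(x_0)\psi_\alpha(\sigma(x_0)^*\xi)$. By It\^o's formula and \eqref{eq:rho}, the function $\varphi(s)=\E[f(X_{sh\wedge\rho})]$ satisfies $\varphi(s)=1-q\int_0^s\varphi+o(1)$ uniformly on $[0,1]$. Hence $\varphi(1)\to e^{-q}$.

This means that $h^{-1/\alpha}(X_h-x_0)$ converges in law to $\sigma(x_0)W$, where $W$ is a non-degenerate stable vector. The variable $X^h_h$ is an independent copy of $X_h$. So $h^{-1/\alpha}(X_h-X_h^h)$ is tight, and $h^{-1/\alpha}(F(X_h)-F(X^h_h))$ converges in law to $G(x_0)(W-W')$, with $W'$ an independent copy of $W$. This limit has a density, and the claim follows.

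\paragraph{Step 2. Iteration over the scales.} We fix a small $\delta$, and we set
\[
t=\delta^{\alpha-1-(K+2)\theta},\qquad\delta_j=2^{j-n}\delta\quad(0\le j\le n),\qquad h=\delta_0^\alpha .
\]
Starting at time $h$, we apply Proposition \ref{prop:double} to the pair $(X,X^h)$ at the scales $\delta_0,\dots,\delta_n$ in turn. The total time used is at most $h+\sum_jt_{\delta_j}\le t$. By Step 1 and \eqref{eq:rho}, the probability that some stage fails or that $\rho\le t$ is at most
\[
o(1)+C\sum_{j=0}^n\delta_j^{(2-\alpha)\theta}+Ct\le o(1)+C\delta^{(2-\alpha)\theta},
\]
where $o(1)$ refers to $n\to\infty$. Consider the set of pairs of paths
\[
\mathcal E=\Big\{(\mathrm x,\mathrm y):\Leb\{s\le t:|\mathrm x_s-\mathrm y_s|\ge\delta^{1+4\theta}\}\ge\delta^\alpha\Big\}.
\]
By \eqref{eq:leb} at the last stage,
\begin{equation}\label{eq:E}
\liminf_{n\to\infty}\PP\big((X,X^h)\in\mathcal E\big)\ge1-C\delta^{(2-\alpha)\theta}.
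\end{equation}

\paragraph{Step 3. Removal of the resampling.} Let $\Psi(N)$ be a bounded functional of $N$, and let $\Psi_h$ be its conditional expectation given the points of $N$ after time $h$. By martingale convergence, $\Psi_h\to\Psi(N)$ in $\mathrm L^2$ as $h\to0$. Moreover $\Psi(N^h)-\Psi_h$ has the same law as $\Psi(N)-\Psi_h$. Hence $\Psi(N^h)\to\Psi(N)$ in $\mathrm L^2$.

For bounded continuous functions $\varphi_1,\varphi_2$ on the Skorokhod space, it follows that
\[
\E\big[\varphi_1(X)\varphi_2(X^h)\big]=\E\big[Q(N,\varphi_1)\,Q(N^h,\varphi_2)\big]\longrightarrow\E\big[\varphi_1(X)\varphi_2(X')\big].
\]
So $(X,X^h)$ converges in law to $(X,X')$ for the product topology. Skorokhod convergence implies convergence at almost every time, so $\mathcal E$ is closed by Fatou's lemma. The portmanteau theorem and \eqref{eq:E} give
\[
\PP\Big(\sup_{s\le t}|X_s-X'_s|\ge\delta^{1+4\theta}\Big)\ge1-C\delta^{(2-\alpha)\theta}.
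\]
We choose $\theta$ so small that $\frac{1+4\theta}{\alpha-1-(K+2)\theta}\le\frac1{\alpha-1}+\varepsilon$. This proves the lower bound in \eqref{eq:main}.

\paragraph{Step 4. Upper bound.} Let $r=t^{\frac1{\alpha-1}-\varepsilon}$. We apply Lemma \ref{lem:lin} to $(X,X')$ with $\tau=0$, and with $\tau'$ the minimum of $t$, of $\rho$ and of the first time at which $|X-X'|>r$. We may take $a=Crt$ and $\lambda=C$. With \eqref{eq:L1}, this gives $\E|X_{\tau'}-X'_{\tau'}|\le C(r\sqrt t+(rt)^{1/\alpha})$. Therefore
\[
\PP\Big(\sup_{s\le t}|X_s-X'_s|>r\Big)\le Ct+C\sqrt t+Ct^{\varepsilon(\alpha-1)/\alpha}.
\]
This completes the proof of \eqref{eq:main}. The almost sure limit follows from the Borel--Cantelli lemma along $t=2^{-n}$ and from the monotonicity of the supremum.

\paragraph{Step 5. Conclusion.} Given $N$, the path $Z$ is fixed, while $X$ and $X'$ are independent with the same law. By Jensen's inequality and the triangle inequality,
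\[
\PP\Big(\sup_{s\le t}|X_s-Z_s|\le r\Big)^2\le\PP\Big(\sup_{s\le t}|X_s-X'_s|\le2r\Big).
\]
Point \textbf{B} thus follows from \eqref{eq:main} applied with $\varepsilon/2$. Its last assertion is obtained by letting $t$ tend to $0$.

Under the assumption of point \textbf{C}, right-continuity provides a deterministic $t_0<T$ with $\PP(X_{t_0}\in\mathcal O)>0$. Suppose that $X$ is strong, and freeze the points of $N$ up to time $t_0$. By Fubini's theorem, for almost every such configuration, $X_{t_0+\cdot}$ is a solution starting from the deterministic point $X_{t_0}$ and is a functional of the shifted Poisson measure. When $X_{t_0}\in\mathcal O$, this contradicts point \textbf{B}.\qed

\subsection{Proof of Proposition \ref{prop:small}}

Let $X$ and $Y$ be two solutions with the same starting point and the same $N$. It suffices to show that they agree before the first large point, since they then make the same jump there and the argument can be repeated. We define $\rho$ as in Section \ref{sec:lin}, with an arbitrarily large ball $\cK$.

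Let $\Delta=X-Y$ and $\varphi(y)=(|y|^2+\ell^2)^{1/2}$. We have
\[
|\varphi(y+j)-\varphi(y)-\nabla\varphi(y)\cdot j|\le C\min\big(|j|^2/\varphi(y),|j|\big).
\]
The jumps accepted by both solutions change $\Delta$ by at most $C|z||\Delta|$. The other ones have size at most $C|z|$ and occur at rate at most $C|\Delta|\pi(dz)$. Since $\alpha\le1$, the drift of $\varphi(\Delta)$ is at most
\[
C|\Delta|\Big(1+\int_B\min\big(|z|^2/\varphi(\Delta),|z|\big)\pi(dz)\Big)\le C\varpi\big(\varphi(\Delta)\big),\qquad\varpi(r):=r\log(3+1/r).
\]
The function $\varpi$ is concave and increasing, and $\int_{0+}dr/\varpi(r)=+\infty$. By Jensen's inequality and Osgood's lemma, $\E[\varphi(\Delta_{t\wedge\rho})]\to0$ as $\ell\to0$.\qed

\section{Applications}

\subsection{Additive jumps}

\subsubsection{Presentation and main result}

In this section, we assume
\[
\mathcal{AJ}\quad\equiv\qquad
\left\{\begin{array}{l}
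c(z,x)=z\text{ and }\zeta(z,x)=g(x),\text{ with $b$ and $g$ of class $\mathcal C^\infty$,}\\
b\text{ is Lipschitz and }0<\inf g\le\sup g<+\infty .
\end{array}\right.
\]
The generator is then $Af=b\cdot\nabla f+g\,\cJ f$, where
\[
\cJ f(x)=\int\big(f(x+z)-f(x)-\one_B(z)\,z\cdot\nabla f(x)\big)\pi(dz).
\]

The law of the process raises no difficulty. The operator $A/g$ is the generator of an equation with additive L\'evy noise and drift $b/g$, which is locally Lipschitz with linear growth. By a time change \cite[Section 6.1]{EK}, the martingale problem for $A$ is well posed. By \cite{Kur}, equation \eqref{eq:sde} therefore has a solution, which is unique in law. What can fail is only the measurability of this solution with respect to $N$.

\begin{theorem}\label{th:class}
Let $\alpha\in(1,2)$ and assume $\mathcal S(\alpha)$ and $\mathcal{AJ}$. Assume also that $b$ is constant or that $\{\nabla g\ne0\}$ is dense. The following properties are equivalent.
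\begin{enumerate}[label=\textbf{\roman*.}]
\item For some $x_0$ and some $T>0$, equation \eqref{eq:sde} has a strong solution.
\item For every $x_0$ and every $T>0$, it has a strong solution and pathwise uniqueness holds.
\item There is a unit vector $e$ such that $g(x)$ and $e\cdot b(x)$ depend only on $e\cdot x$.
\end{enumerate}
\end{theorem}

Property \textbf{iii} is automatic for $d=1$. The density assumption holds for every non-constant real analytic $g$. For $\alpha\le1$, property \textbf{ii} always holds, by Proposition \ref{prop:small} and the Yamada--Watanabe theorem \cite{BLP}.

\subsubsection{Proof of Theorem \ref{th:class}}

Clearly \textbf{ii} implies \textbf{i}. Steps 1 and 2 show that \textbf{i} implies \textbf{iii}, and Step 3 shows that \textbf{iii} implies \textbf{ii}.

\paragraph{Step 1. Every open set is visited.} Let $X$ be a solution and let $\Sigma$ be the support of the measure $\int_0^T\PP(X_s\in\cdot)\,ds$. By right-continuity, almost surely $X_s\in\Sigma$ for every $s<T$.

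Let $f\ge0$ be smooth with compact support in $\R^d\setminus\Sigma$. It\^o's formula gives $\int_0^T\E[Af(X_s)]\,ds=0$. On $\Sigma$, the function $Af(y)=g(y)\int f(y+z)\pi(dz)$ is continuous and non-negative, so it vanishes. This shows that $\Sigma+\operatorname{supp}\pi\subset\Sigma$. Now $\operatorname{supp}\pi$ contains the points $r\omega$ with $0<|r|\le1$ and $\omega\in\operatorname{supp}\mu$, and their finite sums fill $\R^d$. Hence $\Sigma=\R^d$.

By Theorem \ref{th:main}, point \textbf{C}, property \textbf{i} therefore implies that $\mathcal O$ is empty.

\paragraph{Step 2. Rigidity.} Assume that $\mathcal O$ is empty. On the open set $\{\nabla g\ne0\}$, let $n=\nabla g/|\nabla g|$. Since $\mathcal C_1$ fails, every column of $D^2g$ is a multiple of $n$. So $n$ is locally constant, and $g$ is locally a function of $n\cdot x$.

Take $x$ with $\nabla g(x)\ne0$, and let $P_x=x+n(x)^\perp$. The set $\{y\in P_x:\nabla g(y)=\nabla g(x)\}$ is closed. By the local description of $g$, it is also open in $P_x$, so it equals $P_x$. Two such hyperplanes must be parallel, since otherwise they would meet at a point where $\nabla g$ takes two different values. Hence $\nabla g$ is everywhere a multiple of a fixed unit vector $e$, and $g(x)=g_0(e\cdot x)$.

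If $b$ is constant, \textbf{iii} is proved. Otherwise, the failure of $\mathcal C_2$ shows that $\nabla(e\cdot b)$ is a multiple of $e$ on $\{\nabla g\ne0\}$. By density this holds everywhere, which gives \textbf{iii}.

\paragraph{Step 3. Uniqueness.} Assume \textbf{iii}. We follow the argument of Komatsu \cite{Kom}. Let $X$ and $Y$ be two solutions with the same starting point and the same $N$, localized as in the proof of Proposition \ref{prop:small}. Let $U=e\cdot(X-Y)$ and $u=g(X)-g(Y)$. By \textbf{iii}, both $|u|$ and $|e\cdot(b(X)-b(Y))|$ are at most $C|U|$.

We use \eqref{eq:gen} with $f(x)=e\cdot x$ and $\Phi=\Phi_{\alpha-1,\ell}$. The jumps accepted by both solutions do not change $U$. By the symmetry of $\pi_\alpha$, the drift of $\Phi(U)$ is
\[
\Phi'(U)\,e\cdot\big(b(X)-b(Y)\big)+|u|\Big(\kappa(e)\,\cI\Phi(U)-\int_{|z|>1}\big(\Phi(U+e\cdot z)-\Phi(U)\big)\pi_\alpha(dz)\Big).
\]
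The last integral is bounded uniformly in $\ell$, because $|\Phi(U+j)-\Phi(U)|\le|j|^{\alpha-1}$. By \eqref{eq:Phi}, \eqref{eq:IPhi} and the boundedness of $U$, the drift is at most $C|U|^{\alpha-1}+C\one_{0<|U|\le\ell}$. Letting $\ell\to0$, we get
\[
\E|U_{t\wedge\rho}|^{\alpha-1}\le C\int_0^t\E|U_{s\wedge\rho}|^{\alpha-1}ds,
\]
so $U=0$ by Gronwall's lemma. The two solutions therefore accept the same jumps. Their difference satisfies $\frac{d}{dt}(X-Y)=b(X)-b(Y)$ and vanishes. This proves pathwise uniqueness. Since a solution exists, it is strong by the Yamada--Watanabe theorem \cite{BLP}.\qed

\subsection{The Euler scheme}

\subsubsection{Presentation and main result}

We keep assumption $\mathcal{AJ}$. Let $\gamma_n>0$ be time steps with $\Gamma_n=\gamma_1+\dots+\gamma_n\to+\infty$ and $\Gamma_0=0$, and let $r_n\in(0,1]$ be truncation levels. In this setting, the scheme of \cite{PR} takes the form $\overline X_0=x_0$ and, for $t\in[\Gamma_n,\Gamma_{n+1}]$,
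\begin{equation}\label{eq:euler}
\overline X_t=\overline X_{\Gamma_n}+(t-\Gamma_n)\,b(\overline X_{\Gamma_n})+\int_{\Gamma_n}^t\!\int_{\{|z|>r_{n+1}\}\times\R_+}z\,\one_{v\le g(\overline X_{\Gamma_n})}\,N(ds,dz,dv).
\end{equation}
By symmetry, no compensation is needed. Its weighted empirical measures are
\[
\nu_n=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_k\,\delta_{\overline X_{\Gamma_{k-1}}}.
\]
The next result separates what is lost with the strong solution from what remains.

\begin{theorem}\label{th:euler}
Assume $\mathcal S(\alpha)$ and $\mathcal{AJ}$.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item Suppose that the assumptions of Theorem \ref{th:class} hold and that property \textbf{iii} fails. Consider a sequence of schemes \eqref{eq:euler}, built from the same $x_0$ and the same $N$, along which $\sup_n\gamma_n$ and $\sup_nr_n$ tend to $0$. For every $T>0$, this sequence has no subsequence converging uniformly on $[0,T]$ in probability.
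\item Let $\alpha\in(0,2)$, and consider one scheme with $\gamma_n\to0$ and $r_n\to0$. Almost surely, every probability measure which is a weak limit point of $(\nu_n)$ is an invariant distribution of the process with generator $A$.
\end{enumerate}
\end{theorem}

Point \textbf{A} means that approximations at different levels, coupled through the same points and the same marks, do not form a Cauchy sequence. Point \textbf{B} is the identification step of \cite{PR}, carried out without strong solutions. The tightness of $(\nu_n)$ is a separate matter, which is treated in \cite{PR} under mean reverting assumptions.

\subsubsection{Proof of Theorem \ref{th:euler}}

\paragraph{Step 1. Proof of point A.} Suppose that a subsequence converges to a process $X$. Then $X$ is c\`adl\`ag and adapted to the completed filtration of $N$. Let $\underline s$ be the last grid point strictly before $s$. We have $\overline X_{\underline s}\to X_{s-}$ in probability, and the drift terms converge.

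The difference between the small jump integrals in \eqref{eq:euler} and in \eqref{eq:sde} has second moment at most
\[
C\int_0^T\E|g(\overline X_{\underline s})-g(X_{s-})|\,ds+CT\sup_nr_n^{2-\alpha},
\]
which tends to $0$. The large jump integrals converge too, since almost surely $v\ne g(X_{s-})$ at each of the finitely many large points. So $X$ is a strong solution, which contradicts Theorem \ref{th:class}.

\paragraph{Step 2. Proof of point B.} We follow \cite{LP,PR}. Let $f$ be smooth with compact support. Let $L^r$ be the compound Poisson process with L\'evy measure $\one_{|z|>r}\pi$, and let $\cJ_r$ be its generator. For a step $\gamma$ and a level $r$, the pseudo-generator of the scheme is
\[
\widetilde A_{\gamma,r}f(x)=\frac{f(x+\gamma b(x))-f(x)}\gamma+\frac1\gamma\int_0^{\gamma g(x)}\E\big[\cJ_rf(x+\gamma b(x)+L^r_s)\big]ds .
\]
The function $\cJ f$ is continuous and vanishes at infinity, and $\cJ_rf\to\cJ f$ uniformly. Moreover $L^r_s\to0$ in probability as $s\to0$, uniformly in $r$, and $b$ has linear growth. Hence $\widetilde A_{\gamma,r}f\to Af$ uniformly as $\gamma,r\to0$.

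Now we write
\[
\sum_{k=1}^n\gamma_k\widetilde A_{\gamma_k,r_k}f(\overline X_{\Gamma_{k-1}})=f(\overline X_{\Gamma_n})-f(x_0)-M_n,
\]
where $M$ is a martingale whose $k$-th increment has conditional variance at most $C\gamma_k$. Since $\sum_k\gamma_k/\Gamma_k^2<+\infty$, we have $M_n/\Gamma_n\to0$ almost surely. Thus $\nu_n(Af)\to0$ almost surely.

Using a countable dense family of test functions, we find that almost surely every limit point $\nu$ satisfies $\nu(Af)=0$ for all smooth $f$ with compact support. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, $\nu$ is the marginal law of a stationary solution of the martingale problem for $A$. This problem is well posed, so $\nu$ is invariant.\qed

\end{document}
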